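# Online Robust Submodular Partitioning: A Constant Ratio from the Optimal Value Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust submodular partitioning splits a ground set into $m$ blocks so as to maximize the smallest block value under a monotone submodular function. When elements arrive in adversarial order and are placed irrevocably, Min-Block Streaming has ratio $1/m$, and no deterministic algorithm does better. We show that knowing one number removes the dependence on $m$. Given any $T\le OPT$ in advance, a deterministic online algorithm gives every unconstrained block value at least $T/512$, using $O(m\log m)$ oracle calls per element. Given such a lower bound on the constrained optimum, we obtain $\Omega(T/\log^* m)$ under a cardinality constraint on each block. We obtain $\Omega(T/(p\log^* m))$ under $p$ matroid constraints if blocks may discard earlier elements. Finally, with no advance information and no constraints, the optimal randomized ratio against an oblivious adversary is $\Theta(1/\sqrt m)$. For additive functions, this removes the logarithmic gap in the bounds of Azar and Epstein for online machine covering.

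## 1 Introduction

Given a normalized monotone submodular function $f:2^V\to\mathbb R_{\ge0}$, the robust partitioning problem is

$$OPT=\max_{\pi\in\Pi(V,m)}\ \min_{A\in\pi}f(A),\tag{1}$$

where $\Pi(V,m)$ is the set of partitions of $V$ into $m$ blocks. It models the division of a data set into parts that are all representative.

Wang, Zhou, Lavania and Bilmes [1] study (1) with a constraint on each block, and they use two kinds of algorithm. The first kind is analyzed through Min-Block Streaming [2], which puts each arriving element into a block of least value and has ratio $1/m$. The second kind guesses $OPT$, sets aside the large singletons, and distributes the rest round-robin. It has a constant ratio, but it uses both the guess and access to the whole ground set. We ask which of these two advantages matters:

*If the optimal value is known, can a constant ratio be achieved while placing each element on arrival?*

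Two streams with $OPT=1$ show the difficulty. In the first, many tiny additive elements of total value $1$ are followed by $m-1$ elements of value $1$. A constant fraction of the tiny elements must be concentrated in one block. In the second, $f$ measures coverage of many points of total weight $1$, and each point arrives in $m$ consecutive copies. Now the copies must be spread over $\Omega(m)$ blocks.

In general, the small elements should be spread over as many blocks as will never receive a large element. That number is known only at the end, and a single element can play both of the above roles at once.

Our results are summarized below.

| Online setting | Best earlier ratio known to us | This paper |
|---|---|---|
| $OPT$ known, unconstrained | $1/m$ [2] | $1/512$, deterministic |
| $OPT$ known, cardinality constraint | none | $\Omega(1/\log^* m)$, deterministic |
| $OPT$ known, $p$ matroids, with disposal | none | $\Omega(1/(p\log^* m))$, deterministic |
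| $OPT$ unknown, unconstrained, randomized | $1/m$ [2]; $\Omega(1/(\sqrt m\log m))$ for additive $f$ [4] | $\Theta(1/\sqrt m)$ |

The main new tool is a rule that shares each element among all $O(\log m)$ possible degrees of spreading. Equal shares would lose a logarithmic factor. We instead let each degree choose a sampling rate, at a price proportional to its number of blocks. The chosen rates always fit within one element (Lemma 3). By submodularity, each degree collects at least the net value of its best fixed rate in hindsight (Lemma 4). We have not optimized the constants.

## 2 Related Work

**Offline partitioning.** Barman and Krishnamurthy [7] obtain ratio $(1-e^{-1})/3$ by round-robin. Wang et al. [1] obtain $(1-e^{-1})^2/3$ under a cardinality constraint and $(1-e^{-1})/5$ under a matroid constraint. Boehmer [8] reaches $2/5$ without constraints, by a greedy algorithm that ignores blocks once they pass a threshold. We also close blocks at a threshold. All these algorithms deal with the large singletons first, which is impossible online.

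**Machine covering.** For additive $f$, the online problem is machine covering. Its optimal deterministic ratio is $1/m$ [3]. Azar and Epstein [4] show that the optimal randomized ratio lies between $\Omega(1/(\sqrt m\log m))$ and $O(1/\sqrt m)$; see also the account in [5]. With $OPT$ known they obtain $m/(2m-1)$, and [6] obtains $6/11$. Their rule for known $OPT$ fills one block at a time with small elements, which fails on the second stream above.

**Online fair division.** Advance knowledge of maximin shares is studied in [9, 10]. In particular, [9] gives an impossibility result for agents with different valuations. Wang and Wei [11] treat submodular valuations with binary marginals. Chawla et al. [12] treat general submodular valuations when the agents, rather than the elements, arrive online.

**Online packing of covers.** Online disjoint set cover [13] and its polymatroid version [14] also face an unknown number of useful blocks. There each block must reach the full value $f(V)$, and the algorithm of [14] loses a factor $O(\log^2 f(V))$ in the number of blocks.

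**Borrowed techniques.** We use the greedy welfare bound [15], an induction in the style of "be the leader" [16], and a pessimistic estimator [17]. The two admission tests in Section 4.2 are adapted from [18] and [19].

## 3 Preliminaries and Formulation

Write $f(v\mid A)=f(A\cup\{v\})-f(A)$. We repeatedly use

$$f(B)\le f(A)+\sum_{v\in B}f(v\mid A).\tag{2}$$

Elements arrive in an arbitrary order, and their number is unknown. An online algorithm may query $f$ on sets of elements that have arrived. It must place each element before seeing the next, and it never moves an element between blocks. Memory is not restricted. Randomized algorithms are measured by their expected minimum block value on an input fixed in advance.

Under a constraint $\mathcal C$, every block must belong to $\mathcal C$, and arriving elements may be rejected. As in [1], $OPT^{\mathcal C}$ is the best minimum value of $m$ disjoint feasible sets. *Disposal* means that a block may permanently discard elements it holds. Elements that are infeasible by themselves are rejected at once and ignored below.

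Without constraints, "rejecting" an element means putting it into any block without recording it. By monotonicity this can only help.

Let $L=\lceil\log_2m\rceil$. For $d\in\{0,\dots,L\}$, *prefix $d$* consists of blocks $1,\dots,\min(2^d,m)$. The iterated logarithm $\log^*m$ is taken to be at least $1$.

## 4 Prefix Greedy Based Algorithms

Fix a threshold $\tau>0$. An element is *large* if $f(v)\ge\tau$ and *small* otherwise. The *history* $H_j$ is the set of all elements ever recorded in block $j$. The block is *open* while $f(H_j)<\tau$ and *closed* afterwards.

Algorithm 1 has two components that depend on the setting:

- An *admission test* determines which open blocks are willing to take a small element.
- A *share rule* gives each small element numbers $y_0(v),\dots,y_L(v)\ge0$ of sum at most $1$.

**Algorithm 1: Prefix Greedy.** Start with $D_d=G_d=0$ for all $d$. Process each arriving $v$ as follows.

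1. If no block is open, reject $v$. Otherwise, if $v$ is large, place it in the open block of largest index. In either case, proceed to the next element.
2. For each $d$, let $g_d(v)$ be the largest $f(v\mid H_j)$ over open blocks $j$ in prefix $d$ that admit $v$. Set $g_d(v)=0$ if there is no such block.
3. For each $d$, add $y_d(v)g_d(v)$ to $D_d$.
4. Add $g_d(v)$ to $G_d$ for one index $d$, chosen to minimize the resulting value of
$$\Phi=\sum_{d=0}^L2^{-d-1}\,e^{D_d/(2\tau)}\,2^{-G_d/\tau}.$$
5. For the chosen $d$, place $v$ in a block attaining $g_d(v)$ in step 2. Reject $v$ if there is none.

Thus $D_d$ is the gain that the shares promise to prefix $d$, and $G_d$ is the gain credited to it.

### 4.1 The Unconstrained Case

Here every open block admits every element. Given $T>0$, let $h=\min(f,T)/T$. This function is monotone and submodular, with values in $[0,1]$. Let $u_1,u_2,\dots$ be the small elements in order of arrival.

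For each $\ell\in\{0,\dots,L\}$ we simulate a greedy partition of all the small elements into $2^\ell$ *virtual* parts. Each element joins a part where its $h$-marginal is largest. Let $P^t_{\ell,i}$, for $0\le i<2^\ell$, denote the parts after $u_t$ has joined.

For $\omega$ uniform in $\{0,\dots,2^L-1\}$, define

$$S_t(\ell)=\bigcup_{\ell'=\ell}^{L}P^t_{\ell',\ \omega\bmod2^{\ell'}},\qquad \varphi_t(\ell)=\mathbb E_\omega\,h(S_t(\ell)),\qquad \rho_\ell=2^{1-\ell}.$$

Also set $S_t(L+1)=\emptyset$ and $\varphi_t(L+1)=\rho_{L+1}=0$. The sets $S_t(\ell)$ shrink as $\ell$ grows. By a union bound, any fixed element lies in $S_t(\ell)$ with probability at most $\rho_\ell$.

**Algorithm 2: Priced Shares.** When $u_t$ arrives:

1. Update the virtual partitions, and compute every $\varphi_t(\ell)$ by enumerating $\omega$.
2. For each $d\in\{0,\dots,L\}$, set $\lambda_d=2^d/12$ and choose
$$\ell_d(t)\in\operatorname*{argmax}_{0\le\ell\le L+1}\ \big(\varphi_t(\ell)-\lambda_d\rho_\ell\big).$$
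3. Return $y_d(u_t)=\tfrac12\lambda_d\,\rho_{\ell_d(t)}$.

**Theorem 1 (Unconstrained Prefix Greedy).** *Suppose $0<T\le OPT$ is given in advance. With $\tau=T/512$ and the shares of Algorithm 2, Algorithm 1 outputs blocks with $\min_jf(A_j)\ge T/512$. It is deterministic and makes $O(m\log m)$ oracle calls per element.*

### 4.2 Cardinality and Matroid Constraints

**Cardinality bound $k$.** An open block $j$ admits a small element $v$ if $f(v\mid H_j)\ge\tau/k$.

**Matroids $\mathcal M_1,\dots,\mathcal M_p$, with disposal.** Block $j$ holds a feasible set $A_j\subseteq H_j$. Each element $a$ placed there has a fixed weight $w(a)$, equal to $f(a\mid H_j)$ at its arrival.

If $A_j\cup\{v\}$ contains a circuit of $\mathcal M_i$, let $c_i$ be a lightest element of that circuit other than $v$, and set $\theta_i(v)=w(c_i)$. Otherwise set $\theta_i(v)=0$. The block admits a small element $v$ if

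$$f(v\mid H_j)\ge2\sum_{i=1}^p\theta_i(v).$$

If $v$ is then placed in the block, the elements $c_i$ are discarded. A large element replaces the entire content of its block.

**Shares.** In both cases, let $d_0(v)=\lceil\log_2j_0\rceil$, where $j_0$ is the smallest open index when $v$ arrives. Set $y_d(v)=0$ for $d<d_0(v)$, and otherwise

$$y_d(v)=\frac1{(d-d_0(v)+1)(d-d_0(v)+2)}.\tag{3}$$

These shares telescope to a sum of at most $1$.

Define $a_0=0$, $a_1=8$, and $a_{i+1}=2^{a_i/2}$ for $i\ge1$. Let $K$ be the least $i$ with $a_i>L$. Then $K=O(\log^*m)$, and $K\le3$ for $m\le2^{255}$.

**Theorem 2 (Constrained Prefix Greedy).** *Suppose $0<T\le OPT^{\mathcal C}$ is given in advance, and run Algorithm 1 with the shares (3).*

1. *For a cardinality constraint and $\tau=T/(608K)$, every block is feasible and has value at least $T/(608K)$. No disposal is used.*
2. *For $p$ matroid constraints with disposal and $\tau=T/((607+2p)K)$, every block is feasible and has value at least $T/(2(607+2p)K)$.*

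**Remark (Need for disposal).** Without disposal, no deterministic guarantee for matroids can depend on $m$ alone. Take $m=1$, an additive $f$, and a partition matroid with $k$ parts of capacity one. Offer an element of weight $1/k$ in each part in turn. If the element in part $i$ is accepted, offer one of weight $1-(i-1)/k$ in the same part and stop. The optimum is always $1$, and the algorithm obtains at most $1/k$.

## 5 Random Threshold Based Algorithm

We now consider the unconstrained problem with no information about $OPT$. Following Azar and Epstein [4], we reserve a guessed number of blocks for elements below a randomly raised threshold. Our guess is biased toward few blocks. Our threshold also jumps to $\sqrt m$ times the value of the element that raises it. One lucky jump then captures a whole range of values at once, which is needed because values do not add across ranges.

**Algorithm 3: Random Threshold Streaming.** With probability $1/2$, run Min-Block Streaming. Otherwise, draw $d\in\{0,\dots,L\}$ so that each value has probability at least $1/((d+1)(d+2))$. Set $q=\min(2^d,m)$ and $\Gamma=0$. Process each arriving $v$ as follows.

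1. Independently with probability $1/m$, *mark* $v$ and set $\Gamma\leftarrow\max(\Gamma,\sqrt m\,f(v))$.
2. If $f(v)\le\Gamma$, place $v$ in a uniformly random block among $1,\dots,q$.
3. Otherwise, place $v$ in a block of least value among $q+1,\dots,m$. Use any block if $q=m$.

**Theorem 3 (Randomized Streaming).** *For every normalized monotone submodular $f$ and every fixed arrival order, Algorithm 3 satisfies $\mathbb E\min_jf(A_j)=\Omega(OPT/\sqrt m)$.*

Azar and Epstein [4] prove that every randomized online algorithm has ratio $O(1/\sqrt m)$, already for additive $f$. This gives the following.

**Corollary 1 (Tightness of Theorem 3).** *Without constraints or advance information, the optimal randomized ratio is $\Theta(1/\sqrt m)$, both for monotone submodular and for additive functions.*

## 6 Conclusion

For unconstrained online robust partitioning, the optimal ratio is $1/m$ deterministically, $\Theta(1/\sqrt m)$ with randomization, and $\Theta(1)$ when the optimal value is known. We do not determine the best constant in the last case, nor whether the factor $\log^*m$ is necessary under constraints.

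## A Proofs for Prefix Greedy Based Algorithms

The first two lemmas hold for every admission test and share rule. Let $s$ be the number of blocks that are closed by a small element during the run.

**Lemma 1 (Residual instance).** *Suppose $T$ is at most the optimal value and some block is open at the end. Let $\sigma=s+1$. Then $\sigma\le m$, and:*

1. *some block of index at most $\sigma$ is open throughout;*
2. *there are disjoint feasible sets $O_1,\dots,O_\sigma$ of small elements, each of value at least $T$.*

*Proof.* Let $j^*$ be the smallest index open at the end. A large element always closes the largest open index, so it never closes a block below $j^*$. Hence $j^*-1\le s$.

The second claim is the removal argument of [1, Lemma 5]. Let $b$ be the number of large elements. Each closes a different block, so $b+s\le m-1$. At least $m-b\ge\sigma$ blocks of an optimal solution therefore contain no large element. ∎

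**Lemma 2 (Promised gain).** *At the end of Algorithm 1, for every $d$,*

$$D_d\le1.4\,\tau\,\big(2^d+\min(s,2^d)+d+1\big).$$

*Proof.* Consider a small element $v$. Put $y=y_d(v)$ and $z=g_d(v)/\tau\in[0,1]$. Suppose step 4 chose its index at random, giving each $d$ probability at least $y_d(v)$. Since $2^{-z}\le1-z/2$ on $[0,1]$, steps 3 and 4 would multiply the $d$-th term of $\Phi$, in expectation, by at most

$$e^{yz/2}\,(1-y+y2^{-z})\le e^{yz/2}\,(1-yz/2)\le1.$$

So the minimizing choice leaves $\Phi$ no larger than before $v$ arrived. Initially $\Phi<1$, and hence every term stays below $1$. Taking logarithms,

$$D_d\le2\ln2\,\big(G_d+(d+1)\tau\big).$$

The quantity $G_d$ is a sum of marginal gains of small elements placed in prefix $d$. In any one block such gains total less than $\tau$, unless a small element closes the block. In that case they total less than $2\tau$. Thus $G_d\le\tau(2^d+\min(s,2^d))$, and the claim follows from $2\ln2<1.4$. ∎

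### A.1 Proof for the Unconstrained Case

**Lemma 3 (Feasibility of the shares).** *Algorithm 2 satisfies $\sum_dy_d(u_t)\le1$ for every $t$.*

*Proof.* For $d\le L$, write $b_d=\varphi_t(\ell_d(t))$ and $x_d=\rho_{\ell_d(t)}$. Put $b_{L+1}=x_{L+1}=0$, which corresponds to the option $\ell=L+1$. The choice at price $\lambda_d$ is at least as good as the option $(b_{d+1},x_{d+1})$, so

$$b_d-b_{d+1}\ge\lambda_d(x_d-x_{d+1}).$$

Summing over $d=0,\dots,L$ gives

$$1\ge b_0\ge\lambda_0x_0+\sum_{d=1}^L(\lambda_d-\lambda_{d-1})x_d\ge\sum_{d=0}^L\tfrac12\lambda_dx_d.\qquad∎$$

The rate chosen at a given price may rise and fall many times. The next lemma bounds the total loss regardless of how often it changes. Fix $d$, and define the random set

$$X_t=\{u_i:\ i\le t,\ u_i\in S_i(\ell_d(i))\}.$$

It samples each element at the rate chosen when that element arrived.

**Lemma 4 (Following the best rate).** *For all $t$ and $\ell$, we have $\mathbb E\,h(X_t)\ge\varphi_t(\ell)-\lambda_d\rho_\ell$.*

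*Proof.* Define

$$\Delta_t(\ell)=\mathbb E\big[h(S_t(\ell))-h(S_t(\ell)\cap X_t)\big].$$

By monotonicity it suffices to prove $\Delta_t(\ell)\le\lambda_d\rho_\ell$ for all $\ell$. We use induction on $t$. At $t=0$ all sets are empty. For $t\ge1$, let $\ell^*=\ell_d(t)$.

*Case 1: $\ell\ge\ell^*$.* Fix $\omega$. If $u_t\notin S_t(\ell)$, neither set in the definition of $\Delta$ changes at time $t$.

If $u_t\in S_t(\ell)$, then $u_t\in S_t(\ell^*)$, and so $u_t\in X_t$. Both sets then gain exactly the element $u_t$. By submodularity, the value of the smaller set rises at least as much as that of the larger. Therefore

$$\Delta_t(\ell)\le\Delta_{t-1}(\ell)\le\lambda_d\rho_\ell.$$

*Case 2: $\ell<\ell^*$.* The choice of $\ell^*$ gives $\varphi_t(\ell)\le\varphi_t(\ell^*)+\lambda_d(\rho_\ell-\rho_{\ell^*})$. Moreover, $S_t(\ell)\cap X_t\supseteq S_t(\ell^*)\cap X_t$. Applying Case 1 to $\ell^*$,

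$$\Delta_t(\ell)\le\Delta_t(\ell^*)+\lambda_d(\rho_\ell-\rho_{\ell^*})\le\lambda_d\rho_\ell.\qquad∎$$

**Lemma 5 (Covering inequality).** *Suppose the small elements contain $\sigma$ disjoint sets, each of $f$-value at least $T$. Then for every $d\le L$ with $2^d\le2\sigma$ and every $A\subseteq V$,*

$$\sum_ty_d(u_t)\,f(u_t\mid A)\ge\frac{2^d}{24}\Big(\frac T6-f(A)\Big).$$

*Proof.* Let $N$ be the number of small elements, and let $\alpha$ be the average $h$-value of the $2^d$ final parts $P^N_{d,i}$.

For any such part $P$, the marginal $h(u_t\mid P)$ is at most the gain that $u_t$ produced in this greedy partition. These gains sum to $2^d\alpha$. Applying (2) for $h$ to each of the $\sigma$ disjoint sets gives

$$\sigma(1-h(P))\le\sum_th(u_t\mid P)\le2^d\alpha.$$

Averaging over $P$ yields $\alpha\ge\sigma/(\sigma+2^d)\ge1/3$.

The set $S_N(d)$ contains a uniformly random one of these parts, so $\varphi_N(d)\ge1/3$. Since $\lambda_d\rho_d=1/6$, Lemma 4 gives $\mathbb E\,h(X_N)\ge1/6$. Also $\Pr[u_t\in X_N]\le\rho_{\ell_d(t)}=24\cdot2^{-d}y_d(u_t)$. By (2),

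$$\frac T6\le\mathbb Ef(X_N)\le f(A)+\frac{24}{2^d}\sum_ty_d(u_t)f(u_t\mid A).\qquad∎$$

**Proof of Theorem 1.** The shares are valid by Lemma 3. Suppose a block is open at the end. Take $\sigma=s+1$ and $r=\lceil\log_2\sigma\rceil\le L$, so that $\sigma\le2^r<2\sigma$.

By Lemma 1, some block in prefix $r$ is open throughout. Let $H$ be its final history. Then $f(H)<\tau$, and submodularity gives $g_r(u_t)\ge f(u_t\mid H)$ for every $t$. Lemmas 1 and 5 imply

$$D_r\ge\frac{2^r}{24}\Big(\frac{512}6-1\Big)\tau>3.5\cdot2^r\tau.$$

On the other hand, $s\le2^r-1$ and $r\le2^{r-1}$, so Lemma 2 gives

$$D_r\le1.4\,\tau\,(2^{r+1}+r)\le3.5\cdot2^r\tau.$$

This is a contradiction. Hence every block closes and has value at least $\tau$.

The real and virtual marginals take $O(m)$ oracle calls per element. Computing all $\varphi_t(\ell)$ takes $2^L(L+1)=O(m\log m)$ more. ∎

### A.2 Proof for the Constrained Case

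Let $\gamma=1$ for a cardinality constraint and $\gamma=2p$ for $p$ matroid constraints.

**Lemma 6 (Admission tests).** *The tests of Section 4.2 have the following properties.*

1. *Blocks stay feasible. A closed block has value at least $\tau$ in the cardinality case and at least $\tau/2$ in the matroid case.*
2. *Suppose block $j$ is open, with history $H$, when some element arrives. Let $R$ be a feasible set of small elements that arrived no later than this element and were not admitted by $j$. Then $\sum_{v\in R}f(v\mid H)\le\gamma\tau$.*

*Proof.* Consider first the cardinality case. Each element of an open block contributed at least $\tau/k$. An open block therefore has fewer than $k$ elements and can take one more. For the second claim, $|R|\le k$ and each $v\in R$ has $f(v\mid H)<\tau/k$.

In the matroid case, discarding $c_i$ restores independence in $\mathcal M_i$. Placing a small element $v$ raises $w(A_j)$ by at least $w(v)/2$. So, as long as the block has received only small elements,

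$$f(A_j)\ge w(A_j)\ge w(H_j)/2=f(H_j)/2,$$

where the first inequality is submodularity. A block closed by a large element has value at least $\tau$.

For the second claim, fix $i$ and $z>0$. The elements $v\in R$ with $\theta_i(v)\ge z$ are independent in $\mathcal M_i$. Each is spanned in $\mathcal M_i$ by $\{a\in H:w(a)\ge z\}$, so their number is at most the size of that set. Integrating over $z$ gives

$$\sum_{v\in R}\theta_i(v)\le w(H)=f(H)<\tau.$$

Finally, each $v\in R$ has $f(v\mid H)<2\sum_i\theta_i(v)$. Summing over $R$ gives the bound $2p\tau$. ∎

**Proof of Theorem 2.** In both cases $\tau=T/((607+\gamma)K)$. By Lemma 6, it suffices to show that every block closes. Suppose not. Take $\sigma$ and $O_1,\dots,O_\sigma$ from Lemma 1, and put $r=\lceil\log_2\sigma\rceil$.

Every small element has $0\le d_0(v)\le r\le L$. The small elements are therefore partitioned into the sets

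$$U_i=\{v:\ a_i\le r-d_0(v)<a_{i+1}\},\qquad0\le i<K.$$

Fix a nonempty $U_i$ and let $d=r-a_i$. For $v\in U_i$ we have $0\le d-d_0(v)\le a_{i+1}-a_i-1$. By (3), $y_d(v)\ge1/72$ if $i=0$, and $y_d(v)\ge a_{i+1}^{-2}=2^{-a_i}$ if $i\ge1$. In either case,

$$y_d(v)\ge2^{-a_i}/72.\tag{4}$$

Consider the moment when the last element of $U_i$ arrives. Let $j$ be the smallest open index at that moment, and let $H$ be the history of block $j$ at that moment. This block lies in prefix $d$ and was open at the arrival of every element of $U_i$.

Let $U_i'\subseteq U_i$ be the elements that block $j$ admitted. Each of them satisfies $f(v\mid H)\le g_d(v)$. Since $d+1\le2^d$, Lemma 2 gives $D_d\le4.2\cdot2^d\tau$. Together with (4),

$$\sum_{v\in U_i'}f(v\mid H)\le72\cdot2^{a_i}D_d\le302.4\cdot2^r\tau\le605\,\sigma\tau.$$

Now apply (2) with $A=H$ to each set $O_l\cap U_i$. Bounding the elements that were not admitted by Lemma 6, we get

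$$\sum_{l=1}^\sigma f(O_l\cap U_i)\le\sigma\tau+\gamma\sigma\tau+605\,\sigma\tau.$$

Summing over $i$ and using subadditivity,

$$\sigma T\le\sum_{l=1}^\sigma f(O_l)\le K(606+\gamma)\,\sigma\tau<\sigma T,$$

a contradiction. ∎

## B Proofs for Random Threshold Based Algorithm

We use two published results.

- **Min-Block Streaming** ([2]; see [1, Lemma 2]). In any arrival order, every block ends with value at least $OPT/m$.
- **Lower tail** [20]. Let $f$ be nonnegative, monotone and submodular, with marginals at most $\theta$. Let $R$ contain elements independently, and put $\mu=\mathbb Ef(R)$. Then $\Pr[f(R)\le(1-\delta)\mu]\le e^{-\delta^2\mu/(2\theta)}$ for $0<\delta<1$.

We also need an observation that is standard in machine covering.

**Lemma 7 (Separation of valuable elements).** *If Min-Block Streaming on $m'$ blocks receives at least $m'$ elements of singleton value greater than $z$, every block ends with value greater than $z$.*

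*Proof.* Suppose some block ends with value at most $z$. Then each of these elements entered a block of value at most $z$ and raised it above $z$. They therefore lie in distinct blocks, all different from the deficient one. This requires at least $m'+1$ blocks. ∎

**Proof of Theorem 3.** The case $OPT=0$ is trivial, and the algorithm is invariant under scaling of $f$. So assume $OPT=1$, and put $\theta=1/(20\sqrt m)$.

If $m<400$, Min-Block Streaming obtains $1/m>\theta$. By Lemma 7, it also obtains more than $\theta$ if at least $m$ elements have value above $\theta$. In both cases the expected minimum is at least $\theta/2$. From now on, assume that $m\ge400$ and that fewer than $m$ elements have value above $\theta$.

Elements of value zero can be ignored. Classify the others as follows:

- *huge* if $f(v)>1/2$;
- *medium* if $\theta<f(v)\le1/2$;
- *light* if $\theta/\sqrt m<f(v)\le\theta$;
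- *tiny* if $f(v)\le\theta/\sqrt m$.

Let the number of huge elements be $m-\sigma$. Then $\sigma\ge1$, and there are at most $\sigma-1$ medium elements. Choose blocks $O_1,\dots,O_\sigma$ of an optimal partition that contain no huge element.

Consider the second branch of the algorithm. Call an element *missed* if it fails the test in step 2. We define three events. They depend on the marks of disjoint sets of elements, so they are independent.

**Event $E_1$: no huge or medium element is marked.** Its probability is at least $(1-1/m)^{m-1}\ge1/e$. On $E_1$ we always have $\Gamma\le\sqrt m\,\theta=1/20$, so every huge element goes to step 3.

**Event $E_2$: with $N=\lceil\sigma\sqrt m\rceil$, either there are fewer than $N$ light elements, or one of the first $N$ is marked.** We have

$$\Pr[E_2]\ge1-e^{-\sigma/\sqrt m}\ge\tfrac12\min(1,\sigma/\sqrt m).$$

Marking a light element makes $\Gamma>\theta$. On $E_2$, at most $N-1$ light elements are therefore missed. Their singleton values total at most $\sigma\sqrt m\,\theta=\sigma/20$.

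**Event $E_3$: the quantity $Z$ defined next is at most $1/5$.** Group the tiny elements by value into the classes $(2^{-i-1}\theta/\sqrt m,\ 2^{-i}\theta/\sqrt m]$ for $i\ge0$. Let $Z$ be the total singleton value of the unmarked tiny elements that have no earlier marked element in their class. Each class contributes at most $m$ such elements in expectation, so

$$\mathbb EZ\le2m\theta/\sqrt m=1/10.$$

By Markov's inequality, $\Pr[E_3]\ge1/2$. Since $\sqrt m\ge2$, no element of a class is missed from its first mark onward. The missed tiny elements thus have total singleton value at most $Z$.

Fix marks satisfying all three events. Suppose also that the algorithm drew $d=\lceil\log_2\sigma\rceil$, so that $\sigma\le q<2\sigma$. Blocks $q+1,\dots,m$, if there are any, receive all $m-\sigma\ge m-q$ huge elements. By Lemma 7, each of them ends with value above $1/2$.

Let $W$ be the set of light and tiny elements that are not missed. It is determined by the marks. Deleting an element from a set lowers its value by at most the singleton value of that element, so

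$$\sum_{l=1}^\sigma f(O_l\cap W)\ge\sigma-\frac{\sigma-1}2-\frac\sigma{20}-\frac15\ge\frac{9\sigma}{20}.\tag{5}$$

Each of the first $q$ blocks contains a random set $R\subseteq W$ that includes every element independently with probability $1/q$. Put $\mu=\mathbb Ef(R)$, and let $R_{<v}$ be the part of $R$ that arrives before $v$. Using independence, submodularity, (2) and (5),

$$\mu=\frac1q\sum_{v\in W}\mathbb Ef(v\mid R_{<v})\ge\frac1q\sum_{v\in W}\mathbb Ef(v\mid R)\ge\frac1q\Big(\frac{9\sigma}{20}-\sigma\mu\Big).$$

Hence $\mu\ge\frac9{20}\cdot\frac\sigma{\sigma+q}\ge\frac3{20}$.

All marginals on $W$ are at most $\theta$. By the lower tail bound with $\delta=1/2$, the probability that any of the first $q$ blocks has value at most $3/40$ is at most

$$m\,e^{-\mu/(8\theta)}\le m\,e^{-3\sqrt m/8}\le\tfrac12\qquad(m\ge400).$$

It remains to multiply the probabilities. For every integer $d\ge0$ we have $(d+1)(d+2)\le8\cdot2^{d/2}$, which is at most $12\sqrt\sigma$ for our $d$. So all $m$ blocks have value at least $3/40$ with probability at least

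$$\frac12\cdot\frac1{12\sqrt\sigma}\cdot\frac1e\cdot\frac{\min(1,\sigma/\sqrt m)}2\cdot\frac12\cdot\frac12\ \ge\ \frac1{192\,e\sqrt m},$$

where the last step uses $1\le\sigma\le m$. Therefore $\mathbb E\min_jf(A_j)=\Omega(1/\sqrt m)$. ∎
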